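# A LOCAL LIMIT THEOREM FOR THE BOOTSTRAP OF THE MEAN IN THE INFINITE VARIANCE CASE

Claude

*Autonomous unpublished manuscript*

Consider a population in the domain of attraction of a stable law of index $0<\alpha<2$, with a nonnegligible right tail. The bootstrap law $H_n$ of the mean, normed by the sample maximum, is known to converge in distribution to a random law $H$. We couple $H_n$ with $H$ and compare them on all intervals at once. If $1<\alpha<2$ and the tails are Pareto up to $O(x^{-\beta})$, $\beta>2$, we find the first correction term, which is of order $n^{1-2/\alpha}$. If the population has a density $g$ with $\int g\log^+g<\infty$, we find exactly how far local convergence extends. For $1<p\le\infty$, the moving histogram of $H_n$ with window $\delta_n\to0$ converges in $L^p$ to the density of $H$ if and only if $\delta_n\gg\sqrt n\,e^{-h_pn}$, with explicit $h_p$. In total variation there is a cutoff with a Gaussian profile at $e^{-hn}$, $h=1.3048\ldots$.

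## 1. Introduction.

Efron's bootstrap [9] estimates the law of a sample mean consistently when the variance is finite (Bickel and Freedman [2], Singh [18]). Athreya [1] discovered that under attraction to a nonnormal stable law the bootstrap distribution function $H_n$ has a random limit $H$. His Theorem 1 gives convergence of $(H_n(x_1),\dots,H_n(x_k))$ in distribution for $1<\alpha<2$. He also reports extensions to other $\alpha$ and to the Skorohod space. Knight [15] gave a second proof, representing $H$ by a series with Poisson weights. Giné and Zinn [10] and Hall [11] determined when a nonrandom limit exists. Recent applications, such as Cavaliere, Fanelli and Georgiev [5], rely on the resulting convergence of distribution functions.

These results give no rate, and they say nothing about the relative error on short intervals. Yet $H_n$ is discrete and $H$ is smooth. For a continuous population the largest atom of $H_n$ is $n!/n^n$ (Hall [12], Appendix I). We ask how closely, and down to what scale, $H_n$ follows $H$.

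We prove a local theorem under Athreya's tail hypothesis alone, and a one-term expansion under a second-order tail condition. Under an entropy condition on the density, we show that the discreteness of $H_n$ contributes to an interval only the largest atom in it, up to negligible terms. Under the same condition we obtain a necessary and sufficient condition on the window for convergence in each $L^p$. We know of no earlier local theorem or expansion for this random limit.

Several ideas come from elsewhere. The coupling is the quantile construction of Csörgő, Csörgő, Horváth and Mason [7]. Local theorems and corrections of order $n^{1-2/\alpha}$ are classical for ordinary sums (Stone [19], Christoph and Wolf [6]). Entropy thresholds occur in the leftover hash lemma [14], whose second moment argument we adapt, in its $\ell_\infty$ version over finite fields by Dhar and Dvir [8], and in Rényi resolvability [20]. Moments of exponentially fine counts are computed by Fourier integrals in number partitioning [4].

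Section 2 states the results, Sections 3–5 prove them, and Section 6 contains remarks. Two auxiliary theorems are in the Appendix.

## 2. The results.

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample with distribution function $F$ and characteristic function $\phi$. We assume throughout that, as $x\to\infty$,

$$1-F(x)\sim x^{-\alpha}L(x),\qquad F(-x)/(1-F(x))\to c, \tag{2.1}$$

where $0<\alpha<2$, $0\le c<\infty$ and $L$ is slowly varying. Choose $a_n$ with $n(1-F(a_n))\to1$, and put $M_n=\max_iX_i$. We disregard the event $M_n\le0$, whose probability tends to zero. Let $\overline Y_n$ be the mean of $n$ draws with replacement from the sample. Let $H_n$ be the conditional law, given $X$, of

$$T_n=n(\overline Y_n-\overline X_n)/M_n .$$

A law and its distribution function are denoted by the same letter.

Let $(\Gamma_j)$ and $(\Gamma_j')$ be the arrival times of two independent unit Poisson processes. For $j\ge1$ set

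$$z_j=(\Gamma_1/\Gamma_j)^{1/\alpha},\qquad z_{-j}=-(c\Gamma_1/\Gamma'_j)^{1/\alpha}.$$

Athreya's limit $H$ has the random characteristic function

$$\chi(t)=e^{\Lambda(t)},\qquad \Lambda(t)=\sum_{j\ne0}\psi(tz_j),\qquad\psi(y)=e^{iy}-1-iy .$$

Since $\Gamma_j\sim j$, we have $|\chi(t)|\le\exp(-\frac{t^2}3\sum_{|tz_j|\le1}z_j^2)\le\exp(-\gamma|t|^\alpha)$ for $|t|\ge1$, with a random $\gamma>0$. The derivatives of $\Lambda$ grow at most polynomially. So $H$ has a density $f$ in the Schwartz class, almost surely.

We realize the sample on the same space. With $k=\lceil n/2\rceil$ and $S_n=\Gamma_{k+1}+\Gamma'_{n-k}$, put

$$\xi_{nj}=F^{-1}(1-\Gamma_j/S_n)\quad(1\le j\le k),\qquad \xi_{n,-j}=F^{-1}(\Gamma'_j/S_n)\quad(1\le j\le n-k).$$

These $n$ numbers are distributed as the order statistics of a sample from $F$. We take $X$ to be an independent uniform permutation of them. Put $\xi_{nj}=0$ for the other $j\ne0$, and define $z_{nj}=\xi_{nj}/M_n$, $\bar z=\overline X_n/M_n$ and

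$$\Delta_n=n^{-1}+n\bar z^2+\sum_{j\ne0}|z_{nj}-z_j|\,(|z_{nj}|+|z_j|).$$

The symbol $O_P(x_n)$ means $x_n$ times a tight sequence. Neither $O_P$ nor $o_P$ terms depend on the interval $I$, whose length is $|I|$. The finest results require the condition

$$F\text{ has a density }g\text{ with }\int g\log^+g<\infty. \tag{2.2}$$

**THEOREM 1.** *Assume (2.1).*

(a) *$\Delta_n\to0$ in probability, and $\sup_x|H_n(x)-H(x)|\le O_P(\Delta_n)+O_P(a_n^{-1})$.*

(b) *Simultaneously for all bounded intervals $I$,*

$$|H_n(I)-H(I)|\le O_P(\Delta_n)|I|+O_P(a_n^{-1}).$$

*If $F$ is nonlattice, the last term is $o_P(a_n^{-1})$.*

(c) *Assume also (2.2), and let $J_n(I)=\max_{x\in I}H_n(\{x\})$. There is an absolute constant $\eta>0$ such that, simultaneously for all bounded intervals $I$,*

$$|H_n(I)-H(I)-J_n(I)|\le O_P(\Delta_n)|I|+O_P(e^{-(1+\eta)n}).$$

*Almost surely, $\sup_IJ_n(I)=n!/n^n$.*

Part (a) already contains Theorem 1 of [1]. The next result identifies the error.

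**THEOREM 2.** *Let $1<\alpha<2$. Suppose that for some $A>0$ and $\beta>2$,*

$$1-F(x)=Ax^{-\alpha}+O(x^{-\beta}),\qquad F(-x)=cAx^{-\alpha}+O(x^{-\beta}). \tag{2.3}$$

*Put $r_n=n^{1-2/\alpha}$ and $b_n=\kappa n/(2M_n^2)$, where*

$$\kappa=(EX_1)^2+\int_0^\infty2x\,[(1+c)Ax^{-\alpha}-P(|X_1|>x)]\,dx .$$

*Then $\Delta_n=O_P(r_n)$. The bounds of Theorem 1, each under its own hypotheses, hold with $H$ replaced by $H-b_nf'$ and $O_P(\Delta_n)$ replaced by $o_P(r_n)$. In particular, in probability,*

$$r_n^{-1}\sup_x|H_n(x)-H(x)|\to\tfrac12|\kappa|\,(\Gamma_1/A)^{2/\alpha}\|f'\|_\infty .$$

For the Pareto law $1-F(x)=x^{-\alpha}$, $x\ge1$, one finds $\kappa=(EX_1)^2+\alpha/(2-\alpha)>0$.

To state the thresholds, let $\mathcal W$ be the set of $w\in\mathbb Z_+^n$ with $\sum w_i=n$. Then $H_n$ puts mass $m(w)$ at $x_w$, where

$$m(w)=\frac{n!}{n^n\prod_iw_i!},\qquad x_w=\frac1{M_n}\sum_i(w_i-1)X_i .$$

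Let $N$ be Poisson with mean 1, and put

$$h=1+E\log N!=1.3048\ldots,\qquad\sigma^2=\operatorname{Var}(\log N!)-\operatorname{Cov}(N,\log N!)^2>0 .$$

For $1<p<\infty$ define

$$\ell_{n,p}=\Big(\sum_wm(w)^p\Big)^{1/(p-1)},\qquad\Theta_p=\min_{y>0}\sum_{j\ge0}\frac{y^{j-1}}{(j!)^p},\qquad h_p=\frac{p-\log\Theta_p}{p-1}.$$

Put $\ell_{n,\infty}=n!/n^n$ and $h_\infty=1$. By Theorem B of the Appendix and Stirling's formula, $\ell_{n,p}\sim c_p\sqrt n\,e^{-h_pn}$ with $c_p>0$. For example, $h_2\approx1.257$. The moving histogram of $H_n$ is the probability density

$$f_{n,\delta}(x)=\delta^{-1}H_n((x,x+\delta]).$$

**THEOREM 3.** *Assume (2.1) and (2.2), and let $\delta_n\to0$ be positive constants.*

(a) *If $1<p\le\infty$ and $\ell_{n,p}/\delta_n\to\lambda\in[0,\infty]$, then $\|f_{n,\delta_n}-f\|_p\to\lambda^{1-1/p}$ in probability.*

(b) *If $(\log(1/\delta_n)-hn)/(\sigma\sqrt n)\to y\in[-\infty,\infty]$, then $\frac12\|f_{n,\delta_n}-f\|_1\to\Phi(y)$ in probability, where $\Phi$ is the standard normal distribution function.*

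Passing to subsequences gives

**COROLLARY 1.** *Under the assumptions of Theorem 3, $\|f_{n,\delta_n}-f\|_p\to0$ in probability if and only if*

$$\delta_ne^{h_pn}/\sqrt n\to\infty\quad(1<p\le\infty),\qquad(\log\delta_n+hn)/\sqrt n\to\infty\quad(p=1).$$

## 3. Proof of Theorem 1.

Let $\chi_n$ be the characteristic function of $H_n$. Proposition 1 below shows that $\Delta_n\to0$ and that

$$\int_{|t|\le\tau M_n}(1+|t|^{-1})\,|\chi_n(t)-\chi(t)|\,dt=O_P(\Delta_n) \tag{3.1}$$

for a constant $\tau>0$. It also shows that $M_n/a_n\to\Gamma_1^{-1/\alpha}$. Since $n/a_n^2\to0$, we have $M_n^{-2}=O_P(1/n)$.

Esseen's inequality ([17], Chapter V) bounds $\sup|H_n-H|$ by a constant times the integral in (3.1) plus $C\|f\|_\infty/(\tau M_n)$. This gives (a).

For (b), take the kernel $K$ of Theorem A and $\varepsilon=1/(\tau M_n)$. Since $\widehat K$ vanishes outside $[-1,1]$ and $|1-\widehat K(y)|\le Cy^2$, Fourier inversion gives

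$$\|H_n*K_\varepsilon-f\|_\infty\le O_P(\Delta_n)+C\varepsilon^2\int t^2|\chi(t)|\,dt=O_P(\Delta_n).$$

Theorem A now gives the bound in (b), with last term $O_P(1/(\tau a_n))$. In the nonlattice case we may let $\tau\to\infty$. So (a) and (b) follow from

**PROPOSITION 1.** *Under (2.1), $\Delta_n\to0$ in probability and (3.1) holds for some constant $\tau>0$. If $F$ is nonlattice, (3.1) holds for some constants $\tau=\tau_n\to\infty$, and hence for every fixed $\tau$.*

**PROOF.** By regular variation and $S_n/n\to1$, almost surely for each $j\ge1$,

$$\xi_{nj}/a_n\to\Gamma_j^{-1/\alpha},\qquad\xi_{n,-j}/a_n\to-(c/\Gamma_j')^{1/\alpha}.$$

Hence $z_{nj}\to z_j$. Given $y>0$, choose $J$ so large that $|\xi_{n,\pm J}|\le ya_n$ with probability close to 1 for large $n$. On this event

$$\sum_{|j|>J}\xi_{nj}^2\le\sum_iX_i^2\,1\{|X_i|\le ya_n\}.$$

By Karamata's theorem [3], the right side has mean at most $Cy^{2-\alpha}a_n^2$ for large $n$. Thus $(z_{nj})\to(z_j)$ in $\ell^2$, in probability. Also

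$$\sqrt n\,|\bar z|\le n^{-1/2}\sum_{|j|\le J}|z_{nj}|+\Big(\sum_{|j|>J}z_{nj}^2\Big)^{1/2}.$$

It follows that $\Delta_n\to0$.

Next, $\chi_n=u_n^n$, where

$$u_n=1+\Lambda_n/n,\qquad\Lambda_n(t)=\sum_i\psi\big(t(X_i/M_n-\bar z)\big).$$

Put $\widetilde\Lambda_n(t)=\sum_j\psi(tz_{nj})$. We have $\psi'(y)=i\psi(y)-y$, $|\psi'(y)|\le|y|$ and $|\psi''|=1$. A Taylor expansion in $\bar z$ gives

$$|\Lambda_n-\widetilde\Lambda_n|\le\tfrac32t^2n\bar z^2+\tfrac12|t|^3|\bar z|\sum_jz_{nj}^2 .$$

Moreover $|\bar z|\le\frac12(n^{-1}+n\bar z^2)\le\Delta_n$ and $|\widetilde\Lambda_n-\Lambda|\le t^2\Delta_n$. Since $\operatorname{Re}\Lambda\le0$, we have $n|u_n-e^{\Lambda/n}|\le|\Lambda_n-\Lambda|+|\Lambda|^2/n$. Therefore, uniformly in $t$,

$$|\chi_n(t)-\chi(t)|\le O_P(\Delta_n)\,(t^2+t^4)\,\big(|u_n(t)|^{n-1}+|\chi(t)|^{1/2}\big). \tag{3.2}$$

It is now enough to prove that

$$\int_{|t|\le\tau M_n}(1+t^6)\,|u_n(t)|^{n-1}\,dt=O_P(1). \tag{3.3}$$

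Let $\phi_n$ be the empirical characteristic function, so that $|u_n(t)|=|\phi_n(t/M_n)|$. Write $|\phi_n(s)|^2=1-(1-1/n)U$, where $U$ is the average of $1-\cos s(X_i-X_j)$ over pairs $i\ne j$. Then $|\phi_n(s)|^{n-1}\le\exp(-\lfloor n/2\rfloor U/4)$ for $n\ge2$.

Following Hoeffding [13], write $U$ as an average over permutations of means of $\lfloor n/2\rfloor$ independent terms. Jensen's inequality and $e^{-y}\le1-y/2$ on $[0,1]$ give

$$E|\phi_n(s)|^{n-1}\le\exp\{-n(1-|\phi(s)|^2)/24\}. \tag{3.4}$$

For $0<|s|\le s_0$, with $s_0$ small, Karamata's theorem gives

$$1-|\phi(s)|^2\ge\tfrac13s^2E[(X_1-X_2)^2;\,|X_1-X_2|\le1/|s|]\ge c_1(1-F(1/|s|)).$$

By Potter's bounds [3], after decreasing $s_0$ if necessary,

$$n(1-|\phi(y/a_n)|^2)\ge c_2|y|^{\alpha/2},\qquad1\le|y|\le s_0a_n .$$

So $\int_{|y|\le s_0a_n}(1+y^6)|\phi_n(y/a_n)|^{n-1}dy$ has bounded mean. The substitution $t=yM_n/a_n$ proves (3.3) with $\tau=s_0$.

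If $F$ is nonlattice, $|\phi|$ is bounded away from 1 on $s_0\le|s|\le\tau$ for each fixed $\tau$. By (3.4), the additional range then contributes an exponentially small mean. A diagonal argument gives $\tau_n\to\infty$. □

We turn to (c). By (2.2), $nP(\log g(X_1)>\varepsilon n)\to0$ for every $\varepsilon>0$. So there are constants $B_n\to\infty$ with $B_n=e^{o(n)}$ such that the event

$$E_n=\{\max_ig(X_i)\le B_n,\ M_n\ge1,\ \max_i|X_i|\le n^{2/\alpha}\}$$

has probability tending to 1. For linearly independent $v_1,\dots,v_r\in\mathbb Z^n$,

$$P(|v_j\cdot X|\le y\text{ for all }j\le r;\ E_n)\le(2yB_n)^r. \tag{3.5}$$

To see this, select $r$ coordinates on which the minor is nonzero, and so at least 1 in modulus, and condition on the other coordinates.

Since $F$ has a density, the $x_w$ are almost surely distinct. The largest mass is $m(1,\dots,1)=n!/n^n$. Take $\eta$ from Theorem B(iii), and let $\mathcal A=\{w:m(w)>e^{-(1+2\eta)n}\}$. Then $\#\mathcal A\le e^{n/8}$, and $m(\mathcal A)$ is exponentially small.

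By (3.5), the probability that $E_n$ occurs and two of the points $x_w$, $w\in\mathcal A$, are within $e^{-n/2}$ of each other is at most $2e^{-n/4}n^{2/\alpha}B_n\to0$. When the points are so separated, $I$ contains at most $1+e^{n/2}|I|$ of them. Their total mass then differs from $J_n(I)$ by at most

$$(n!/n^n)\,e^{n/2}|I|+e^{-(1+2\eta)n}.$$

The remaining atoms are handled by the next proposition, with $R=e^{(1+\eta)n}$. This will complete the proof of Theorem 1.

**PROPOSITION 2.** *Assume (2.1) and that $F$ has a density. Let $\eta>0$, let $R=R_n\in[1,e^{2n}]$ be constants, and put $\mathcal A=\{w:m(w)>e^{-\eta n}/R\}$. Suppose that $m(\mathcal A)$ is exponentially small in $n$. Let $\mu_n$ put mass $m(w)$ at $x_w$ for each $w\notin\mathcal A$. Then, simultaneously for all bounded intervals $I$,*

$$|\mu_n(I)-H(I)|\le O_P(\Delta_n)|I|+O_P(1/R).$$

**PROOF.** Put $q=m1_{\mathcal A^c}$, $Q(s)=\sum_wq(w)e^{isw\cdot X}$ and $\varepsilon=1/(RM_n)$. By Theorem A it suffices to show that $\|\mu_n*K_\varepsilon-f\|_\infty=O_P(\Delta_n)$.

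Split the inversion integral for $\mu_n*K_\varepsilon(x)$ at $|t|=\tau M_n$, where the constant $\tau$ is chosen below. In the inner part, replacing $\widehat\mu_n$ by $\chi_n$ costs at most $\tau M_nm(\mathcal A)$. By (3.1) and $M_n^{-2}=O_P(1/n)$, the inner part is then $f(x)+O_P(\Delta_n)$, uniformly in $x$. The outer part equals $(2\pi)^{-1}M_nZ(M_nx+n\overline X_n)$, where

$$Z(x)=\int e^{-isx}G(s)\,ds,\qquad G(s)=1\{|s|>\tau\}\,\widehat K(s/R)\,Q(s).$$

It therefore suffices to find $\tau$ and an even integer $k$ such that, for large $n$,

$$E\|Z\|_\infty^k\le e^{-n}. \tag{3.6}$$

*Choice of constants.* Let $N_1,N_2,\dots$ be independent copies of $N$. The Kolmogorov–Rogozin inequality ([17], Chapter III) gives an absolute constant $C_0$ such that

$$P\Big(\Big|\sum_{j\le k}s_jN_j\Big|\le D\Big)\le C_0/\sqrt k\quad\text{whenever }D>0\text{ and }\min_j|s_j|>2D. \tag{3.7}$$

Make the following choices in order:

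- $r_0$ with $6e^{-\eta r_0}\le e^{-4}$;
- an even $k$ with $e^{2r_0}(C_0+1)/\sqrt k\le e^{-4}$;
- $\zeta=2^{-1/k}$, and an integer $u_0$ with $k\zeta^{u_0+1}(1-\zeta)^{-k}\le1$;
- $D>0$ with $|\phi|\le\min\{k^{-1/2},(1-\zeta)^k\}$ outside $[-D,D]$, which is possible by the Riemann–Lebesgue lemma;
- $\tau=3D$.

*Reduction to an integral.* The function $G$ is bounded, supported in $[-R,R]$, and satisfies $G(-s)=\overline{G(s)}$. By the Cauchy–Schwarz inequality,

$$\|Z\|_\infty^k\le\|G^{*k/2}\|_1^2\le kR\,\|G^{*k/2}\|_2^2=kR\,G^{*k}(0).$$

Let $\mathcal S$ be the set of $s\in\mathbb R^k$ with $\sum s_j=0$ and $\tau<|s_j|\le R$ for all $j$, equipped with the measure $ds_1\cdots ds_{k-1}$. Taking expectations,

$$E\|Z\|_\infty^k\le kR\int_{\mathcal S}\Psi,\qquad\Psi(s)=\sum_{w^1,\dots,w^k}\prod_{j=1}^kq(w^j)\prod_{i=1}^n\Big|\phi\Big(\sum_js_jw^j_i\Big)\Big|. \tag{3.8}$$

We bound $\Psi$ in two ways. With $\pi_j=P(N=j)$, Stirling's formula gives

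$$m(w)\le3\sqrt n\,\prod_i\pi_{w_i}. \tag{3.9}$$

*First bound.* Apply (3.9) to each $w^j$ and drop the constraints $\sum_iw^j_i=n$. By (3.7),

$$\Psi(s)\le(3\sqrt n)^k\Big(E\Big|\phi\Big(\sum_js_jN_j\Big)\Big|\Big)^n\le(3\sqrt n)^k\Big(\frac{C_0+1}{\sqrt k}\Big)^n. \tag{3.10}$$

*Second bound.* Let $V(s)$ be the linear span of the vectors $u\in\{0,\dots,u_0\}^k$ with $|s\cdot u|\le D$. Let $r=r(s)=k-\dim V(s)$. There is a set $J$ of $r$ indices such that a vector in $V(s)$ is determined by its coordinates outside $J$.

For $j\notin J$ use (3.9). For $j\in J$ use

$$q(w^j)\le(\max q)\,\zeta^{-n}\prod_i\zeta^{w^j_i},$$

which holds because $\sum_iw_i^j=n$. Put $\varpi(u)=\prod_{j\in J}\zeta^{u_j}\prod_{j\notin J}\pi_{u_j}$. Since $\zeta^{-r}\le2$,

$$\Psi(s)\le(3\sqrt n)^k(\max q)^r\,2^n\Big(\sum_{u\in\mathbb Z_+^k}\varpi(u)\,|\phi(s\cdot u)|\Big)^n.$$

Note that $\pi_j\le2^{-j}\le\zeta^j$. The last sum splits into three parts, each at most 1:

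- The vectors outside $\{0,\dots,u_0\}^k$ contribute at most $k\zeta^{u_0+1}(1-\zeta)^{-k}$.
- The vectors with $|s\cdot u|>D$ contribute at most $(1-\zeta)^k\sum_u\varpi(u)$.
- All other vectors lie in $V(s)$. They are determined by their coordinates outside $J$, and $\sum_j\pi_j=1$.

Consequently

$$\Psi(s)\le(3\sqrt n)^k\,6^n\,(e^{-\eta n}/R)^r. \tag{3.11}$$

*Integration.* If $r(s)=r$, then $|s\cdot u|\le D$ for $k-r$ independent vectors $u$ from a fixed finite set. On the hyperplane $\sum s_j=0$ these linear forms have rank at least $k-r-1$. Hence $\{s\in\mathcal S:r(s)=r\}$ has measure at most $CR^r$, with $C$ independent of $n$.

Use (3.11) when $r\ge r_0$. Use (3.10) and $R^r\le e^{2r_0n}$ when $r<r_0$. In either case the integral of $\Psi$ over this set is at most $C(3\sqrt n)^ke^{-4n}$. Since $R\le e^{2n}$, (3.8) gives (3.6). □

## 4. Proof of Theorem 2.

Put $y_{nj}=(AS_n/\Gamma_j)^{1/\alpha}$ and $y_{n,-j}=-(cAS_n/\Gamma_j')^{1/\alpha}$ for $j\ge1$, so that $z_j=y_{nj}/y_{n1}$ for all $j\neq0$. Inverting (2.3) gives

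$$F^{-1}(1-u)=(A/u)^{1/\alpha}(1+O(u^{\beta/\alpha-1})),\qquad0<u\le3/4.$$

The analogous formula holds for $F^{-1}(u)$ if $c>0$, while $F^{-1}(u)=O(u^{-1/\beta})$ if $c=0$. Since $\beta>2$, there are a constant $\theta\in(0,1)$ and a finite random $C$ such that, almost surely for large $n$ and all $j\ne0$,

$$|\xi_{nj}-y_{nj}|\,(|\xi_{nj}|+|y_{nj}|)\le C\min\{(|j|/n)^{-\theta},(|j|/n)^{-2/\alpha}\}. \tag{4.1}$$

The case $j=1$ shows that $M_n/y_{n1}=1+o(r_n)$. Summing (4.1) over $j$ and using $\overline X_n\to EX_1$, we get $\Delta_n=O_P(r_n)$.

For fixed $J$, the indices $|j|\le J$ contribute only $o(r_n)$ to the sum in $\Delta_n$. For $|j|>J$ we have $|z_{nj}|+|z_j|\le CJ^{-1/\alpha}+o(1)$, uniformly in $j$. Therefore

$$\sum_j|z_{nj}-z_j|\,(|z_{nj}|+|z_j|)^2=o_P(r_n). \tag{4.2}$$

Write the sums over $j\ge1$ and $j\le-1$ as integrals in $u$, with $|j|=\lceil nu\rceil$. By (4.1) and dominated convergence, $n^{-1}\sum_j(y_{nj}^2-\xi_{nj}^2)$ tends almost surely to

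$$\int_0^\infty\Big[(1+c^{2/\alpha})(A/u)^{2/\alpha}-\big(F^{-1}(u)^2+F^{-1}(1-u)^2\big)1\{u<\tfrac12\}\Big]du .$$

By Fubini's theorem this equals $\kappa-(EX_1)^2$. Hence

$$\sum_jz_j^2-\sum_i(X_i/M_n-\bar z)^2=2b_n+o_P(r_n). \tag{4.3}$$

The function $\psi(y)+y^2/2$ has derivative at most $y^2/2$ in modulus. Also $\bar z=O_P(a_n^{-1})$, and both $a_n^{-1}$ and $n^{-1}$ are $o(r_n)$. So (4.2) and (4.3) give

$$\Lambda_n(t)-\Lambda(t)=b_nt^2+o_P(r_n)(t^2+|t|^3).$$

It follows that $\chi_n(t)=(1+b_nt^2)\chi(t)+o_P(r_n)t^2$, uniformly on $|t|\le t_0$, for each fixed $t_0\ge1$. By (3.2) and (3.3), the range $t_0<|t|\le\tau M_n$ contributes at most $t_0^{-2}O_P(r_n)$ to the next integral, with a tight factor independent of $t_0$. Thus, for the same $\tau$ as in Proposition 1,

$$\int_{|t|\le\tau M_n}(1+|t|^{-1})\,|\chi_n(t)-(1+b_nt^2)\chi(t)|\,dt=o_P(r_n). \tag{4.4}$$

Now $(1+b_nt^2)\chi(t)$ is the Fourier–Stieltjes transform of $H-b_nf'$. In Section 3, every contribution to a term $O_P(\Delta_n)$, other than (3.1) itself, was $O_P(1/n)$. The only other properties of $\chi$ used there were its decay and the boundedness of $f$. Repeating those arguments with (4.4) in place of (3.1) proves the expansions. The last assertion follows from $b_n/r_n\to\frac12\kappa(\Gamma_1/A)^{2/\alpha}$. □

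## 5. Proof of Theorem 3.

Write $\delta=\delta_n$. For a measure $\mu$, let $\mu^\delta(x)=\mu((x,x+\delta])/\delta$.

*Part (a), $p=\infty$ and $\lambda<\infty$.* By Theorem 1(c), uniformly in $x$,

$$f_{n,\delta}(x)-f(x)=\delta^{-1}J_n((x,x+\delta])+o_P(1).$$

The supremum of the first term is $\ell_{n,\infty}/\delta$, which tends to $\lambda$.

*Part (a), $p<\infty$ and $\lambda<\infty$.* Here $\delta\ge e^{-h_pn}$ for large $n$. By Theorem B(i) and (ii), we can choose $\eta\in(0,1/2)$ so small that $\mathcal A=\{w:m(w)>\delta e^{-2\eta n}\}$ satisfies $m(\mathcal A)\le e^{-3\eta n}$ for large $n$. Then

$$\delta\,\#\mathcal A\le e^{-\eta n}. \tag{5.1}$$

Proposition 2 applies with $R=e^{\eta n}/\delta$ and gives $\|\mu_n^\delta-f\|_\infty\to0$ in probability. Since $\|\mu_n^\delta-f\|_1\le2$, the same holds in $L^p$.

It remains to find the norm of $(H_n-\mu_n)^\delta$. For $w\in\mathcal A$, let $\nu(w)$ count the $w'\in\mathcal A\setminus\{w\}$ with $|x_{w'}-x_w|\le\delta$. Superadditivity and convexity of $y\mapsto y^p$ give

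$$\delta^{1-p}\sum_{\mathcal A}m(w)^p\le\|(H_n-\mu_n)^\delta\|_p^p\le\delta^{1-p}\sum_{\mathcal A}m(w)^p(1+\nu(w))^{p-1}. \tag{5.2}$$

The left side tends to $\lambda^{p-1}$, because $\delta^{1-p}\sum_{\mathcal A^c}m(w)^p\le e^{-2\eta(p-1)n}$.

Let $k=\lceil p\rceil$. An affine subspace of dimension $r$ contains at most $(n+1)^r$ points of $\mathcal W$. Hence there are at most $2^k(n+1)^{k^2}(\#\mathcal A)^r$ tuples $(w^1,\dots,w^k)$ from $\mathcal A\setminus\{w\}$ for which the vectors $w^j-w$ have rank $r$. By (3.5) and (5.1),

$$E[\nu(w)^k;E_n]\le2^k(n+1)^{k^2}\sum_{r=1}^k(2\delta n^{2/\alpha}B_n\,\#\mathcal A)^r\to0,$$

uniformly in $w\in\mathcal A$. Since $(1+\nu)^{p-1}\le1+2^k\nu^k$, the two sides of (5.2) differ by $o_P(1)$. This settles the case.

*Part (a), $\lambda=\infty$.* Given $0<\lambda'<\infty$, choose integer multiples $\delta'$ of $\delta$ with $\ell_{n,p}/\delta'\to\lambda'$. The function $f_{n,\delta'}$ is an average of translates of $f_{n,\delta}$ by amounts at most $\delta'$. Therefore

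$$\|f_{n,\delta}-f\|_p\ge\|f_{n,\delta'}-f\|_p-o_P(1)=(\lambda')^{1-1/p}+o_P(1).$$

Now let $\lambda'\to\infty$.

*Part (b).* Put $e_n=\exp(-n^{1/4})$. By Theorem B(iv), both $\{w:m(w)>\delta/e_n\}$ and $\{w:m(w)>\delta e_n\}$ have $m$-mass tending to $\Phi(y)$.

The first set has at most $e_n/\delta$ members. So its contribution to $f_{n,\delta}$ is supported on a set of Lebesgue measure at most $e_n$. This gives

$$\tfrac12\|f_{n,\delta}-f\|_1\ge\Phi(y)-o(1)-e_n\|f\|_\infty .$$

For the upper bound, let $q=m1\{m\le\delta e_n\}$, let $\mu$ put mass $q(w)$ at $x_w$, and let $Q(s)=\sum q(w)e^{isw\cdot X}$. Put $\delta'=\max(\delta,e_n)$. Since $\mu^{\delta'}\le f_{n,\delta'}$,

$$\tfrac12\|f_{n,\delta}-f\|_1=\int(f_{n,\delta}-f)_+\le\Phi(y)+o(1)+\|\mu^\delta-\mu^{\delta'}\|_1+\|f_{n,\delta'}-f\|_1 .$$

The last term tends to zero in probability, by part (a) with $p=\infty$ and Scheffé's lemma. On $E_n$ the supports of $\mu^\delta$ and $\mu^{\delta'}$ lie in an interval whose length is polynomial in $n$. So it suffices to show that $E[\|\mu^\delta-\mu^{\delta'}\|_2^2;E_n]$ decays faster than every power of $n$.

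With $b(v)=\int_0^1e^{-ivx}dx$, Plancherel's theorem gives

$$\|\mu^\delta-\mu^{\delta'}\|_2^2=\frac{M_n}{2\pi}\int|b(\delta M_ns)-b(\delta'M_ns)|^2\,|Q(s)|^2\,ds .$$

On $E_n$ we have $1\le M_n\le n^{2/\alpha}$. The range $|s|\le1$ contributes at most $CM_n^3e_n^2$. For $|s|>1$, the first factor of the integrand is at most $4\min\{1,4(\delta s)^{-2}\}$, a function whose integral is $32/\delta$.

Let $\tilde\phi$ be the Fourier transform of $g1\{g\le B_n\}$. Then $\int|\tilde\phi|^2\le2\pi B_n$, and $\tilde\phi\to\phi$ uniformly. So for some $\rho\in(0,1)$ and all large $n$, $|\tilde\phi(s)|\le\rho$ when $|s|\ge1$. Also

$$E[|Q(s)|^2;E_n]\le\sum_{w,w'}q(w)q(w')\prod_i|\tilde\phi(s(w_i-w_i'))| .$$

The terms with $w=w'$ contribute at most $32\delta^{-1}\max q\le32e_n$ to the integral over $|s|>1$.

If $w\ne w'$, the two vectors differ in $d\ge2$ coordinates. Apply the Cauchy–Schwarz inequality to two of the corresponding factors and bound the others by $\rho$. The product then has integral at most $2\pi B_n\rho^{d-2}$ over $|s|>1$. By (3.9), all such terms together contribute at most

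$$CnB_n\,\big(E\rho^{1\{N_1\ne N_2\}}\big)^n,$$

which is exponentially small. □

## 6. Remarks.

The randomness of $H$ comes from the extreme observations, whereas the thresholds in Corollary 1 come from the resampling weights alone. They are the same for every population satisfying (2.1) and (2.2). For such populations, any rounding or uniform smoothing of the bootstrap mean well above these scales only brings out the same random limit.

Corollary 1 does not depend on our coupling. Let $\mathcal M_n$ be the operator that averages a function over $[x,x+1/n]$. Since $\mathcal M_nf_{n,\delta_n}$ is an average of translates of $f_{n,1/n}$, it tends to $f$ in $L^p$. If any coupling makes $f_{n,\delta_n}$ close to a copy of $f$, then $\|f_{n,\delta_n}-\mathcal M_nf_{n,\delta_n}\|_p\to0$ in probability. That is a property of the sample alone, and it forces convergence in our coupling too. By contrast, the exact rate in Theorem 2 is asserted only for the coupling of Section 2. The case $\alpha=2$ is not treated here.

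The term $O_P(a_n^{-1})$ in Theorem 1(b) cannot be improved for lattice $F$, because the support of $H_n$ then has gaps of that order.

The power of the logarithm in (2.2) cannot be lowered. For $0<a<1$, let $g(x)$ be a constant multiple of $x^{-1}(\log1/x)^{-1-a}$ near $0+$, and let $g$ be bounded elsewhere and satisfy (2.1). Then $\int g(\log^+g)^\theta<\infty$ for all $0<\theta<a$. The number $k$ of observations in $(0,e^{-3n})$ is of order $n^{1-a}$. The resamples that use each of the other observations exactly once have total probability $(n!/n^n)k^k/k!$. When $M_n\ge1$, they all give $|T_n|\le e^{-2n}$. Since $k^k/k!\to\infty$, Theorem 1(c) fails.

## APPENDIX

The first result passes from a smoothed measure to intervals. Let $K$ be the probability density proportional to $(\sin(x/4)/x)^4$, and let $K_\varepsilon(x)=\varepsilon^{-1}K(x/\varepsilon)$. The density $K$ is even, has finite variance and is positive on $[-1,1]$. Its transform $\widehat K$ vanishes outside $[-1,1]$.

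**THEOREM A.** *Let $\mu$ be a finite measure, $f$ a bounded measurable function, and $d=\|\mu*K_\varepsilon-f\|_\infty$. There is an absolute constant $C$ such that, for every bounded interval $I$,*

$$\Big|\mu(I)-\int_If\Big|\le d\,|I|+C\varepsilon(d+\|f\|_\infty).$$

**PROOF.** We have $\mu([x-\varepsilon,x+\varepsilon])\le C\varepsilon\,\mu*K_\varepsilon(x)$. Hence $\mu(J)\le C(|J|+\varepsilon)(d+\|f\|_\infty)$ for every interval $J$. If $U$ has density $K$, then $\int_I\mu*K_\varepsilon=E\mu(I-\varepsilon U)$. The symmetric difference of $I$ and $I-\varepsilon U$ is covered by two intervals of length $\varepsilon|U|$. Take expectations. □

The second result collects the facts needed about the multinomial weights. Part (iv) is a standard type of limit theorem (see Morris [16]), proved here by Bartlett's conditioning formula.

**THEOREM B.**

(i) *For $1<p<\infty$, $\ell_{n,p}\sim c_p\sqrt n\,e^{-h_pn}$ with $c_p>0$, and $h_p<h$.*

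(ii) *For $b<h$, $m\{w:m(w)>e^{-bn}\}$ is exponentially small in $n$.*

(iii) *There is an absolute $\eta\in(0,1/4)$ such that $\#\{w:m(w)>e^{-(1+2\eta)n}\}\le e^{n/8}$ for large $n$.*

(iv) *If $W$ has law $m$, then $(-\log m(W)-hn)/(\sigma\sqrt n)$ is asymptotically standard normal.*

**PROOF.** (i) Let $y$ attain the minimum defining $\Theta_p$. Let $\upsilon_1,\upsilon_2,\dots$ be i.i.d. with $P(\upsilon_1=j)=y^{j-1}(j!)^{-p}/\Theta_p$. Minimality gives $E\upsilon_1=1$, and

$$\sum_wm(w)^p=(n!/n^n)^p\,\Theta_p^n\,P(\upsilon_1+\dots+\upsilon_n=n). \tag{A.1}$$

By the lattice local limit theorem ([17], Chapter VII), the last probability is asymptotic to $(2\pi n\operatorname{Var}\upsilon_1)^{-1/2}$. Stirling's formula gives the asymptotics of $\ell_{n,p}$. By strict convexity,

$$\Theta_p=e\,E[y^{N-1}(N!)^{1-p}]>\exp\{1-(p-1)E\log N!\},$$

which says that $h_p<h$.

(ii) For $u>0$, (3.9) bounds the mass in question by

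$$e^{ubn}\sum_wm(w)^{1+u}\le(3\sqrt n)^{1+u}\Big(e^{ub}\sum_j\pi_j^{1+u}\Big)^n.$$

The expression in the last parentheses equals 1 at $u=0$, where its derivative is $b-h<0$.

(iii) Taking $y=2^{p/2}$ gives $\Theta_p\le\sum_j(2^{(j-1)/2}/j!)^p$, which tends to 1 as $p\to\infty$. Fix $p>1$ with $\Theta_p\le e^{1/20}$, and let $\eta=1/(40p)$. By (A.1), the count is at most

$$e^{p(1+2\eta)n}\sum_wm(w)^p\le(3\sqrt n)^pe^{n/10}.$$

(iv) Put $\omega(j)=\log j!-E\log N!-\operatorname{Cov}(N,\log N!)(j-1)$. Then $\omega(N)$ is centered, uncorrelated with $N$, and has variance $\sigma^2$. Also

$$-\log m(W)=hn+\sum_i\omega(W_i)+O(\log n).$$

The law of $W$ is that of $(N_1,\dots,N_n)$ given $\sum N_i=n$. So the characteristic function of $n^{-1/2}\sum\omega(W_i)$ at $t$ equals

$$\frac{1+o(1)}{\sqrt{2\pi}}\int_{|v|\le\pi\sqrt n}\Big(Ee^{i(t\omega(N)+v(N-1))/\sqrt n}\Big)^ndv .$$

The integrand tends to $\exp\{-(\sigma^2t^2+v^2)/2\}$. Put $v'=v+t(\omega(1)-\omega(0))$. Considering the values $N=0,1$ shows that the modulus of the integrand is at most

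$$\big[1-2e^{-1}(1-|\cos(v'/(2\sqrt n))|)\big]^n\le e^{-c_3v'^2}$$

for large $n$, with $c_3>0$. Dominated convergence completes the proof. □

## REFERENCES

[1] ATHREYA, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

[2] BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

[3] BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

[4] BORGS, C., CHAYES, J. and PITTEL, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* **19** 247–288.

[5] CAVALIERE, G., FANELLI, L. and GEORGIEV, I. (2025). Bootstrap diagnostic tests. arXiv:2509.01351.

[6] CHRISTOPH, G. and WOLF, W. (1992). *Convergence Theorems with a Stable Limit Law*. Akademie Verlag, Berlin.

[7] CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Normal and stable convergence of integral functions of the empirical distribution function. *Ann. Probab.* **14** 86–118.

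[8] DHAR, M. and DVIR, Z. (2024). Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds. *TheoretiCS* **3**. arXiv:2204.01665.

[9] EFRON, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

[10] GINÉ, E. and ZINN, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

[11] HALL, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* **18** 1342–1360.

[12] HALL, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer, New York.

[13] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[14] IMPAGLIAZZO, R., LEVIN, L. A. and LUBY, M. (1989). Pseudo-random generation from one-way functions. *Proc. 21st ACM Symp. Theory of Computing* 12–24.

[15] KNIGHT, K. (1989). On the bootstrap of the sample mean in the infinite variance case. *Ann. Statist.* **17** 1168–1175.

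[16] MORRIS, C. (1975). Central limit theorems for multinomial sums. *Ann. Statist.* **3** 165–188.

[17] PETROV, V. V. (1975). *Sums of Independent Random Variables*. Springer, Berlin.

[18] SINGH, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9** 1187–1195.

[19] STONE, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** 546–551.

[20] YU, L. and TAN, V. Y. F. (2019). Rényi resolvability and its applications to the wiretap channel. *IEEE Trans. Inform. Theory* **65** 1862–1897.
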